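# THE ORDER OF CONVERGENCE OF A CONJUGATE GRADIENT METHOD WITH INEXACT LINEAR SEARCHES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The recurrence of Nazareth and Nocedal, with its final correction, minimizes a strictly convex quadratic in $n$ steps whatever the step lengths. We determine its local order on strongly convex functions with Lipschitz Hessian. The searches satisfy a strong Wolfe curvature condition with fixed tolerance, and a cycle ends after $n$ steps or at a direction that is not downhill. When each restart is from the best corrected point, the worst-case R-order per cycle is exactly $2$ for $n\le2$, $(1+\sqrt5)/2$ for $n=3$, and $3/2$ for $n\ge4$. When it is from the last corrected point, convergence can be merely linear from an open set of starting points.

## 1. Introduction

Finite termination on quadratics is valued largely for what it promises near the minimum of a general function. For the conjugate gradient method [1] with exact searches the promise is kept: Cohen [2] proved that the restarted method squares its error every $n$ steps. Kawamura and Volz [3] and Lenard [4] extended this to searches whose errors tend to zero quickly enough. Stoer [5] gave general conditions under which quadratic termination implies this rate.

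Other methods give up accurate searches and still terminate on quadratics [6], [7], [8], [9]. Nazareth and Nocedal [8] showed that the Gram–Schmidt coefficient of an old direction stops changing, so that all old directions can be carried in one vector. A second vector collects the errors of the searches, and adding it to the iterate gives a *corrected point*. The last corrected point is the minimizer. They expected their method to differ from Dixon's [6] on non-quadratic functions, but did not analyze that case.

Does this kind of termination also give $n$-step quadratic convergence? We have found no earlier treatment of the question. The results of [2], [3], [4] do not cover a fixed tolerance. The nearest recent work, on restarted Anderson mixing [10], restarts once the analogue of $d_j^TAd_j$ falls below a fixed fraction of its first value. The answer here is decided well below that level.

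The answer is no for $n\ge3$. Suppose that the function is strongly convex with Lipschitz Hessian, that the searches satisfy a fixed strong Wolfe curvature condition, and that a direction which is not downhill ends the cycle, as in [8]. If each restart is from the best corrected point, the worst-case local R-order per cycle is exactly

$$2\quad(n\le2),\qquad \frac{1+\sqrt5}{2}\quad(n=3),\qquad \frac32\quad(n\ge4).$$

Each value is attained on a cubic polynomial, however small the tolerance. These slow runs use specially chosen starting points and steps, and we make no claim about typical runs. If each restart is from the last corrected point, as the formula in [8] suggests, there is a cubic in three variables on which convergence is only linear from an open set.

The exponents arise as follows. At distance $h$ from the minimum, conjugacy holds only up to terms of order $h^3$. Inexact searches leave the gradient of order $h$ while the directions shrink. These terms therefore enter the slope $g_j^Td_j$, which should be about $-\|d_j\|^2$, and overwhelm it when $\|d_j\|\approx h^{3/2}$. In three variables a slow cycle must end near an eigenvector. This helps the next cycle and leads to a Fibonacci recurrence.

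Sections 2 and 3 contain preparatory material. Section 4 gives a perturbed form of the relations of [8]. Its method, propagating inner products through a three-term recurrence, comes from the analyses of the Lanczos process by Paige [11] and Simon [12], where a square-root threshold also appears. Section 5 determines the orders, and Section 6 treats other restarts and recurrences.

## 2. Notation

(a) $f$ has its minimum at $0$. On a ball $B$ about $0$ its Hessian has Lipschitz constant $L$ and eigenvalues in $[m,M]$, with $m>0$. We put $g=\nabla f$ and $A=\nabla^2f(0)$.

(b) The iterates are $x_{j+1}=x_j+\lambda_jd_j\in B$, with $g_j=g(x_j)$, $y_j=g_{j+1}-g_j$ and $q_j=y_j/\lambda_j$. The error of the $j$-th search is $t_j=g_{j+1}^Td_j/g_j^Td_j$. We assume $|t_j|\le\sigma$ for a fixed $\sigma\in(0,1)$.

(c) The directions are those of [8, (6.3)]. Thus $d_1=-g_1$, and after each step

$$d_{j+1}=-g_{j+1}+\beta_jd_j+\sum_{i<j}\gamma_id_i,\qquad \beta_j=\frac{q_j^Tg_{j+1}}{q_j^Td_j},\quad \gamma_i=\frac{q_i^Tg_{i+2}}{q_i^Td_i}.\tag{2.1}$$

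(d) $\mu_j=-g_j^Td_j/q_j^Td_j$, so that $\lambda_j=(1-t_j)\mu_j$. The corrected points and their predicted gradients are

$$\hat x_{j+1}=x_1+\sum_{i\le j}\mu_id_i,\qquad r_{j+1}=g_1+\sum_{i\le j}\mu_iq_i,$$

with $\hat x_1=x_1$ and $r_1=g_1$. In [8], $\hat x_{j+1}$ is written $x_{j+1}+e_j$.

(e) A *cycle* ends after $n$ steps, or earlier if $g_j^Td_j\ge0$. Its *best* point $x_+$ is a corrected point with least value of $f$. The largest $|t_j|$ in the cycle is $\eta$.

(f) $h=\|x_1\|$, $\rho_j=\|d_j\|$, $S_j=\operatorname{span}(d_1,\dots,d_j)$, $w_{ik}=q_i^Td_k$, and $\chi=\|r_2\|^2/\|g_1\|^2$.

(g) $\operatorname{res}(x)=\min_\kappa\|Ax-\kappa x\|$. The minimum is attained at the Rayleigh quotient, so $\operatorname{res}(x+e)\le\operatorname{res}(x)+M\|e\|$.

(h) $h$ is always small. Constants in $O(\cdot)$ depend only on $n,m,M,L,\sigma$. For positive quantities, $a\asymp b$ means $a=O(b)$ and $b=O(a)$.

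## 3. Preliminaries

The first lemma holds in every cycle. The second is needed only for the examples.

**Lemma 1.**

(i) The points $x_j$ and $\hat x_j$ are $O(h)$, and $q_j=A_jd_j$ with $A_j=A+O(h)$. Also

$$r_j=A\hat x_j+O(h^2),\qquad g_j=r_j-\sum_{i<j}t_i\mu_iq_i.\tag{3.1}$$

(ii) With $a_j=1+\beta_j$, $b_1=0$ and $b_j=\lambda_jq_{j-1}^Tq_j/w_{j-1,j-1}$,

$$\lambda_jq_j=-d_{j+1}+a_jd_j+b_jd_{j-1},\qquad w_{j,j+1}=\sum_{i<j}\gamma_iw_{ji}.\tag{3.2}$$

(iii) $d_{j+1}+(1-t_j)r_{j+1}\in S_j$.

(iv) $r_2^Tg_1=0$, $d_2=(1-t_1)(\chi d_1-r_2)$ and $g_2^Td_2=-(1-t_1)\|r_2\|^2$.

(v) $\rho_2=O(\operatorname{res}(x_1)+h^2)$. In particular $\rho_2=O(h)$.

**Proof.** (i) Let $A_j$ be the mean Hessian on $[x_j,x_{j+1}]$. Then $\|\mu_jd_j\|\le\|g_j\|/m\le(M/m)\|x_j\|$. The claims follow by induction and from (d).

(ii) Subtract two consecutive instances of (2.1) for the first identity. Multiply (2.1) by $q_j^T$ for the second.

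(iii) The vectors $g_1,\dots,g_j$ and $q_1,\dots,q_{j-1}$ lie in $S_j$. Modulo $S_j$, we have $d_{j+1}\equiv-\lambda_jq_j$ and $r_{j+1}\equiv\mu_jq_j$.

(iv) The first identity is the definition of $\mu_1$. For the others use (iii), $w_{12}=0$ and $\mu_1q_1=r_2+d_1$.

(v) We have $d_2=-\lambda_1Qq_1$, where $Q=I-d_1q_1^T/w_{11}$ is bounded, $Qd_1=0$, and $\lambda_1=O(1)$. For bounded $\kappa$ we have $q_1-\kappa d_1=-A(Ax_1-\kappa x_1)+O(h^2)$. Take $\kappa$ to be the Rayleigh quotient of $x_1$. □

**Lemma 2.** Let $f(x)=\frac12x^TAx+C(x)$, where $C$ is a cubic form, and suppose that two steps have been taken. Put $u=-\mu_1d_1$, $v=-\mu_2d_2$, $z=\hat x_3$ and $\omega=r_3^Td_1$, and write

$$C(au+bv)=\tfrac13c_0a^3+c_1a^2b+c_2ab^2+\tfrac13c_3b^3 .$$

Then $q_1^Td_3=0$ and

$$g(z)^Tu=(c_0+c_1)t_1+c_1+c_2,\qquad g(z)^Tv=(c_1+2c_2)t_1+c_3t_2,\tag{3.3}$$

$$\omega=-[(1-t_1)c_1+(1-t_2)c_2]/\mu_1,\tag{3.4}$$

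$$g_3^Td_3=-t_2\gamma_1\omega+O(\|z\|^2+h^4),\qquad \gamma_1=-t_1+(t_2-t_1)\chi+O(h+\|z\|/h).\tag{3.5}$$

The proof is in Appendix 1.

## 4. Basic Relations

On a quadratic, $w_{ik}=0$ for $i\ne k$ and $r_{j+1}\perp S_j$. We now measure how far these relations survive. Put

$$\Delta=h^2+h\sqrt{\eta\rho_2},\qquad E_i=h^2\min(\rho_i,\rho_2)+\Delta^2 .$$

By Lemma 1(v), $\Delta=O(h^2+\sqrt\eta\,h^{3/2})$.

**Lemma 3.** There is a constant $K\ge1$ with the following property. If $j\le n$ and $\rho_1,\dots,\rho_j\ge K\Delta$, then $d_j$ is downhill and

(i) $\mu_j\asymp1$;

(ii) $a_j=O(1)$, $\rho_{j+1}=O(\rho_j)$, and $b_j=O(\rho_j/\rho_{j-1})$ if $j>1$;

(iii) $w_{i,j+1}$ and $r_{j+1}^Td_i$ are $O(E_i)$ for $i\le j$;

(iv) $\|\hat x_{j+1}\|=O\big(\operatorname{dist}(d_{j+1},S_j)+h^2+\Delta^2/\rho_j\big)$.

**Proof.** We use induction on $j$. The constants obtained at each stage do not depend on $K$, and each of the at most $n$ stages needs only that $K$ be large.

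By (ii) at earlier stages, $\rho_k=O(\rho_i)$ for $i\le k\le j$. From this and the definitions, for such $i$ and $k$,

$$E_k=O(E_i),\qquad E_i\le2\Delta\rho_i,\qquad \eta E_i\le2\Delta^2 .\tag{4.1}$$

Also $(\rho_i/\rho_{i-1})E_{i-1}=O(E_i)$ for $i>1$. If $i<k\le j$, then $d_i^TAd_k$ differs from $w_{ik}$ by $O(h\rho_i\rho_k)=O(h^2\rho_k)=O(E_i)$. So does $w_{ki}$, once $q_k$ is defined. Hence

$$w_{ik},\ w_{ki},\ d_i^TAd_k=O(E_i)\qquad(i<k\le j).\tag{4.2}$$

*Step 1: the slope.* By (4.1) and (4.2), $d_i^TAd_k=O(\rho_i\rho_k/K)$ for $i\neq k$. For large $K$, the matrix with columns $d_1/\rho_1,\dots,d_j/\rho_j$ therefore has singular values $\asymp1$.

Assertion (i) is clear for $j=1$. For $j>1$, let $\Pi$ be the orthogonal projector onto $S_{j-1}^\perp$. Then $\|\Pi d_j\|\asymp\rho_j$. Lemma 1(iii), and assertion (iii) at stage $j-1$, give

$$\Pi r_j=-\frac{\Pi d_j}{1-t_{j-1}},\qquad (I-\Pi)r_j=O\Big(\max_{i<j}\frac{E_i}{\rho_i}\Big)=O\Big(h^2+\frac{\Delta^2}{\rho_{j-1}}\Big).\tag{4.3}$$

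The last quantity is $O(\Delta)$. By (3.1), (4.1) and (4.2),

$$g_j^Td_j=r_j^Td_j+O(\Delta^2)=-\frac{\|\Pi d_j\|^2}{1-t_{j-1}}+O(\rho_j^2/K).$$

Thus $d_j$ is downhill and (i) holds.

*Step 2: the predicted gradient.* For $i\le j$,

$$r_{i+1}^Td_i=(r_i-g_i)^Td_i=\sum_{l<i}t_l\mu_lw_{li}=O(\Delta^2).$$

Therefore $r_{j+1}^Td_i=r_{i+1}^Td_i+\sum_{i<k\le j}\mu_kw_{ki}=O(E_i)$. Now (4.3) holds with $j+1$ in place of $j$, and (3.1) gives (iv).

*Step 3: the stored coefficients.* Let $i<j$. By (3.1),

$$q_i^Tg_{i+2}=q_i^Tr_{i+2}-\sum_{l\le i+1}t_l\mu_l\,q_i^Tq_l .$$

Expanding $q_i$ by (3.2) and using Step 2 gives $q_i^Tr_{i+2}=O(E_i)$. For $l=i$ and $l=i+1$ we have $q_i^Tq_l=O(\rho_i^2)$. For $l<i$ we have

$$\lambda_lq_i^Tq_l=-w_{i,l+1}+a_lw_{il}+b_lw_{i,l-1}=O(\rho_i^2+E_1).$$

Since $\eta E_1\le2\Delta^2\le2E_i$, it follows that $\gamma_i=O(\eta+E_i/\rho_i^2)$. By (3.2), (4.1) and (4.2),

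$$w_{j,j+1}=\sum_{i<j}O\big(\eta E_i+E_i^2/\rho_i^2\big)=O(\Delta^2).$$

*Step 4: the new direction.* The bound on $b_j$ follows from the Cauchy–Schwarz inequality. Multiplying (3.2) by $q_j^T$ gives

$$a_jw_{jj}=\lambda_j\|q_j\|^2+w_{j,j+1}-b_jw_{j,j-1}=O(\rho_j^2).$$

So $a_j=O(1)$, and then $\rho_{j+1}=O(\rho_j)$ by (3.2). This proves (ii).

It remains to bound $w_{i,j+1}$ for $i<j$. The definition of $b_j$ gives $w_{j-1,j+1}=a_jw_{j-1,j}=O(E_{j-1})$. For $i\le j-2$, expand $q_i^Tq_j$ in both ways:

$$\lambda_iq_j^Tq_i=-w_{j,i+1}+a_iw_{ji}+b_iw_{j,i-1}=O(E_i),$$

$$w_{i,j+1}=-\lambda_jq_i^Tq_j+a_jw_{ij}+b_jw_{i,j-1}=O(E_i).\qquad\square$$

N.B. The bound $q_i^Tq_j=O(E_i)$ for $i\le j-2$ is what remains of the fact, proved in [8], that $Y^TY$ is tridiagonal on a quadratic.

## 5. Implications

In this section every cycle starts from the best point of the previous one. Let $h_k$ and $\eta_k$ be the values of $h$ and $\eta$ in the $k$-th cycle.

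**Theorem 1.** Assume (a)–(e) of Section 2. If $h_1$ is small enough, then $h_k\to0$ and

(i) $h_{k+1}=O(h_k^2+\sqrt{\eta_k}\,h_k^{3/2})$ for every $n$;

(ii) $h_{k+1}=O(h_k^2)$ if $n\le2$;

(iii) $h_{k+2}=O(h_{k+1}h_k)$ if $n=3$.

Thus the R-order is at least $3/2$ in general, and at least $(1+\sqrt5)/2$ if $n=3$. If $\eta_k=O(h_k)$, then (i) gives the familiar quadratic rate.

**Proof.** Consider one cycle. Let $J\le n$ be the largest index with $\rho_1,\dots,\rho_J\ge K\Delta$. We have $J\ge1$ because $\rho_1\asymp h$. Either $J=n$ and $S_J=\mathbb R^n$, or $\rho_{J+1}<K\Delta$. In both cases Lemma 3(iv) gives $\hat x_{J+1}=O(\Delta)$. Every corrected point satisfies $\|x_+\|\le\sqrt{M/m}\,\|\hat x_j\|$, so

$$x_+=O(\Delta).\tag{5.1}$$

This proves (i), and with it convergence. Two further facts follow from the definition of $\Delta$:

$$\rho_2=O(\Delta)\ \Rightarrow\ \Delta=O(h^2),\qquad\qquad J\ge2\ \Rightarrow\ \Delta^2,\,E_1,\,E_2=O(h^2\rho_2).\tag{5.2}$$

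(ii) If $J=1$, then $\rho_2<K\Delta$; note that $d_2=0$ when $n=1$. So $x_+=O(h^2)$ by (5.1) and (5.2). If $J=n=2$, Lemma 3(iv) and (5.2) give $\hat x_3=O(h^2)$.

(iii) It suffices to prove

$$\operatorname{res}(x_+)=O(h^2).\tag{5.3}$$

For then Lemma 1(v) gives $\rho_2=O(h_k^2)$ in cycle $k+1$, and (5.1) gives $h_{k+2}=O(h_{k+1}h_k)$.

If $J=1$, then $x_+=O(h^2)$ as before. Let $J\ge2$, and let $p$ be a unit vector conjugate to $d_1$ and $d_2$. These two directions are nearly conjugate to each other. Hence any $x$ with $d_i^TAx=O(\epsilon\rho_i)$ for $i=1,2$ lies within $O(\epsilon)$ of the line $\mathbb Rp$.

By Lemma 3(iii), (3.1) and (5.2), this applies to $\hat x_3$ and to $d_3$ with $\epsilon=h^2$. It also applies to $Ap$ with $\epsilon=h+\rho_3/\rho_2$, because

$$d_i^TA(Ap)=q_i^TAp+O(h\rho_i),\qquad q_1\in S_2,\qquad \lambda_2q_2+d_3\in S_2 .$$

Therefore $\operatorname{res}(p)=O(h+\rho_3/\rho_2)$.

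Suppose first that $x_+=\hat x_2=\hat x_3-\mu_2d_2$. Multiplying by $d_2^TA$ gives $\rho_2=O(\|x_+\|+h^2)=O(\Delta)$. So $x_+=O(h^2)$ by (5.2).

Otherwise $x_+=\hat x_3+\kappa d_3$, with $\kappa=0$ or $\kappa=\mu_3$. By Lemma 3(iv), both $\hat x_3$ and $x_+$ are $O(\rho_3+h^2)$. If $\rho_3\le h^2$ we are done. If $\rho_3>h^2$, then $\kappa=O(1)$. So $x_+$ lies within $O(h^2)$ of $\mathbb Rp$, and

$$\operatorname{res}(x_+)=O\big(h^2+\|x_+\|\rho_3/\rho_2\big).$$

Finally, $\|x_+\|\rho_3=O(h^2\rho_2)$. For $J=2$ this holds because both factors are $O(\Delta)$. For $J=3$ it holds because $x_+=O(h^2+\Delta^2/\rho_3)$ and $\rho_3=O(\rho_2)$. This proves (5.3). □

None of the three orders can be raised.

**Theorem 2.** For every $n$ and every $\sigma\in(0,1)$ there is a polynomial $f$ of degree three, satisfying (a), with the following property. There are runs with all $|t_j|\le\sigma$, starting arbitrarily near the minimizer, for which

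$$\lim_{k\to\infty}\frac{\log h_{k+1}}{\log h_k}=\begin{cases}2,&n\le2,\\ (1+\sqrt5)/2,&n=3,\\ 3/2,&n\ge4.\end{cases}$$

In each cycle of these runs the best corrected point is also the last.

The constructions are in Appendix 2. A sufficient decrease test does not exclude them, since

$$f(x_{j+1})-f(x_j)=\Big(\frac{1+t_j}2+O(h)\Big)\lambda_jg_j^Td_j .$$

## 6. Algorithms

Finding the best point costs one function value per step. The simpler course is to restart from $\hat x_{n+1}$, the point that is exact for quadratics. This can destroy superlinear convergence.

**Theorem 3.** Let $f(\xi)=\frac12\xi_1^2+\xi_2^2+\xi_3^2+\xi_1^3$, and let every search have the same error $t\in(-1,0)$. Restart from the last corrected point. There is an open set of starting points, with $0$ in its closure, from which every cycle makes three downhill steps and $h_k\to0$, but $h_{k+1}/h_k$ stays bounded away from zero.

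**Proof.** By rotational symmetry the run stays in a plane containing the $\xi_1$-axis. Put $\theta(x)=2(\xi_2^2+\xi_3^2)^{1/2}/\xi_1$, and consider the cone $\xi_1>0$, $|\log\theta|\le2$.

Let $Tx=x-\mu Ax$ be the exact steepest descent step for $\frac12x^TAx$. On the cone, $\mu$ stays in a compact subset of $(\frac12,1)$. So $Tx$ has positive first component, and $\|Tx\|_A/\|x\|_A$ lies between a positive constant and $1$. Since $ATx\perp Ax$, we have $\theta(Tx)=1/\theta(x)$.

After scaling by $h$, the first two steps are an $O(h)$ perturbation of those for the quadratic, which terminate. Hence, in the notation of Lemma 2,

$$u=x_1-Tx_1+O(h^2),\qquad v=Tx_1+O(h^2),\qquad z=O(h^2).$$

The first components of $u$ and $v$ are positive and of order $h$, so $c_1,c_2\asymp h^3$. By (3.4) and (3.5), $g_3^Td_3=t^2\omega+O(h^4)<0$. Thus the third step is taken.

Both $d_2$ and $d_3$ lie in the plane and are orthogonal to $q_1$, so they are parallel. Consequently

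$$\mu_3d_3=-\frac{g_3^Td_2}{d_2^TA_3d_2}\,d_2=-tv+O(h^2),\qquad \hat x_4=|t|\,Tx_1+O(h^2).$$

The error of the second search has been corrected twice. In each cycle the $A$-norm is multiplied by a factor between a positive constant and $|t|+O(h)$, while $|\log\theta|$ changes by $O(h)$. These changes are summable. So every sufficiently small starting point with $\xi_1>0$ and $|\log\theta|<1$ remains in the cone. □

The extra function values can still be avoided. Restart from $\hat x_{j+1}$ as soon as $j=n$ or $\|d_{j+1}\|\le\kappa\|g_1\|^{3/2}$. If the constant $\kappa$ is large enough, this threshold exceeds $K\Delta$, and Lemma 3(iv) gives order at least $3/2$.

The limit $3/2$ is not peculiar to (2.1). Consider Nazareth's three-term recurrence [7],

$$d_{j+1}=-y_j+\frac{y_j^Ty_j}{y_j^Td_j}\,d_j+\frac{y_{j-1}^Ty_j}{y_{j-1}^Td_{j-1}}\,d_{j-1},$$

and Dixon's gradient prediction [6] in the form

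$$d_{j+1}=-r_{j+1}+\frac{y_j^Tr_{j+1}}{y_j^Td_j}\,d_j .$$

Use each with $d_1=-g_1$ and with (d) and (e) of Section 2. Both make the same first two steps as (2.1). The identities (A.1) and (A.2) below give, respectively,

$$g_3^Td_3=t_2(1-t_2)\chi\omega+O(\|r_3\|^2),\qquad g_3^Td_3=t_1(1+\chi)\omega-\|r_3\|^2 .$$

Both slopes are positive in the four-variable example of Appendix 2. There $\chi\asymp1$, $\omega\asymp h^3$ and $\|r_3\|^2=O(\delta^2h^3)$, with $\delta$ as small as we please. For $n\ge4$, all three methods therefore share a run of order exactly $3/2$.

Order two returns if the true gradients are used only to estimate curvature. Replace $g_j$ by $r_j$ in (2.1), in $\mu_j$ and in the downhill test, and obtain $q_j$ from any nonzero step of length $O(h)$ along $d_j$. Lemma 3 uses $f$ only through Lemma 1(i), so it applies with $\eta=0$ and gives $x_+=O(h^2)$. This is essentially a finite-difference Newton iteration, as in [13]. The loss of order is thus caused by feeding the inexact iterates back into the recurrence and the correction.

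## APPENDIX 1

**Proof of Lemma 2**

Let $F(a,b)=f(z+au+bv)$. The points $x_1,x_2,x_3$ have coordinates $(1,1)$, $(t_1,1)$, $(t_1,t_2)$. For some constants $H_{ik}$,

$$F_a=g(z)^Tu+H_{11}a+H_{12}b+c_0a^2+2c_1ab+c_2b^2,$$
$$F_b=g(z)^Tv+H_{12}a+H_{22}b+c_1a^2+2c_2ab+c_3b^2 .$$

The relation $y_1^Td_2=0$ reads $F_b(t_1,1)=F_b(1,1)$. Hence $H_{12}=-c_1(1+t_1)-2c_2$.

If a quadratic $\phi$ with leading coefficient $c$ satisfies $\phi(t)=t\phi(1)$ with $t\neq1$, then $\phi(0)=ct$. Applied to the two searches, this gives $F_a(0,1)=c_0t_1$ and $F_b(t_1,0)=c_3t_2$. These equations are (3.3). Also

$$y_2^Tu=F_a(t_1,t_2)-F_a(t_1,1)=(1-t_2)[(1-t_1)c_1+(1-t_2)c_2].$$

Since $r_2^Td_1=0$, we have $\omega=\mu_2w_{21}=y_2^Td_1/(1-t_2)$, and (3.4) follows.

Next, $r_3^Td_2=t_1\mu_1w_{12}=0$. With Lemma 1(iv) this gives

$$r_3^Tg_1=-\omega,\qquad r_3^Tr_2=\chi\omega,\qquad \mu_1q_1=r_2-g_1,\qquad \mu_2q_2=r_3-r_2.\tag{A.1}$$

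By (3.1),

$$g_3=r_3-t_1\mu_1q_1-t_2\mu_2q_2=t_1g_1+(t_2-t_1)r_2+(1-t_2)r_3.\tag{A.2}$$

Hence

$$\gamma_1=\frac{(r_2-g_1)^Tg_3}{\|g_1\|^2}=-t_1+(t_2-t_1)\chi+\frac{(1-t_2)(1+\chi)\omega}{\|g_1\|^2},$$

$$r_3^Td_3=-r_3^Tg_3+\gamma_1\omega=(1-t_2)\Big[\frac{(1+\chi)\omega^2}{\|g_1\|^2}-\|r_3\|^2\Big].$$

From (2.1), $q_1^Td_3=0$ and $\mu_2q_2^Td_3=\gamma_1\omega$. So (A.2) gives $g_3^Td_3=r_3^Td_3-t_2\gamma_1\omega$. Now (3.5) follows from $|\omega|\le\|r_3\|\|g_1\|$, $\chi=O(1)$ and $r_3=O(\|z\|+h^2)$. □

## APPENDIX 2

**Proof of Theorem 2**

An example in fewer variables extends to more by adding $\frac12\xi_i^2$ for each new variable and starting that variable at zero. Near the minimum, a step with any prescribed $t_j\in(-1,1)$ exists, is unique, and depends continuously on the data.

Below, $\delta>0$ is fixed and small, and then $h$ is taken small. The symbol $\epsilon$ denotes any quantity that is $O(\delta)+o(1)$ as $h\to0$, uniformly over the starting points and search errors considered.

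*One variable.* Take $f=\frac12\xi^2+\frac13\xi^3$ and $t_1=\sigma$. Then $\hat x_2=x_1x_2/(1+x_1+x_2)\sim\sigma x_1^2$. Since $d_2=0$, this also covers $n=2$.

*Four variables.* Let $t=\sigma/2$ and $A=\operatorname{diag}(1,2,3,4)$. Let $P$ and $P'$ be the planes of the first two and last two coordinates, and put $s=(1,1,0,0)$ and $s'=(0,0,1,1)$.

Write $s=u^*+v^*$, where $-u^*$ is the exact steepest descent step from $s$ for $\frac12x^TAx$. The vectors $u^*,v^*$ form a basis of $P$. Define a cubic form on $P$ by

$$C_P(au^*+bv^*)=\frac{1+t}{3t}\,a^3-a^2b+\frac13b^3 .$$

Define $C_{P'}$ from $s'$ in the same way, and let $f$ be $\frac12x^TAx$ plus these two forms.

Put $\pi(\lambda)=(1-\lambda)(1-\lambda/2)$, and let $e'\in P'$ solve $\pi(A)e'=s'$. Define $e\in P$ likewise from $s$ and the polynomial $(1-\lambda/3)(1-\lambda/4)$. Consider starting points

$$x_1=\tau\tilde s+\delta\tau^{3/2}e',\qquad \tilde s\in P,\quad\|\tilde s-s\|\le\delta,\tag{A.3}$$

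and errors $(t_1,t_2)\in[t/2,3t/2]^2$.

As $\tau\to0$, the first two steps, scaled by $\tau$, tend to those for the quadratic started at $\tilde s$. So $u=\tau(u^*+\epsilon)$ and $v=\tau(v^*+\epsilon)$. The limiting steps terminate, so their error polynomial is $\pi$. All $P'$-components are $O(\delta\tau^{3/2})$, and up to a relative error $o(1)$ they obey the linear recurrence with the limiting coefficients. Hence

$$z_{P'}=\delta\tau^{3/2}(s'+o(1)).$$

Moreover $(c_0,c_1,c_2,c_3)=\tau^3\big[((1+t)/t,\,-1,\,0,\,1)+\epsilon\big]$. The $P'$-components contribute $O(\delta^2\tau^3)$ to the left sides of (3.3). Therefore

$$\tau^{-2}\big(g(z)^Tu^*,\ g(z)^Tv^*\big)=(t_1/t-1,\ t_2-t_1)+\epsilon .$$

Apart from $\epsilon$, the right side is an invertible affine map vanishing at $(t,t)$. By Brouwer's theorem, some $(t_1,t_2)=(t,t)+\epsilon$ gives $g(z)_P$ any prescribed value of size $o(\tau^2)$. Since $g(z)_P$ is an injective function of $z_P$ near $0$, we can arrange

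$$z_P=\delta\tau_+^{3/2}e,\qquad\text{where }\tau_+=\delta\tau^{3/2}.$$

For these steps (3.4) and (3.5) give

$$\omega=\tau^3\,\frac{1-t+\epsilon}{\mu_1},\qquad g_3^Td_3=t^2\omega+\epsilon\tau^3>0 .$$

So the cycle ends. Its other corrected point $\hat x_2=z+v$ has size $\asymp\tau$, so $z$ is the best. The point $z$ has the form (A.3), with $\tau_+$ for $\tau$ and the two planes exchanged. The construction repeats indefinitely, and the order is $3/2$.

*Three variables.* Let $t=\pm\sigma/2$, $\nu=(1+t)/(1-t)$, and

$$f=\tfrac12\big(\xi_1^2/\nu+\xi_2^2+\nu\xi_3^2\big)+\xi_2(\xi_1^2+\xi_3^2).$$

Exchanging $\xi_1$ and $\xi_3$ only changes the sign of $t$, so it suffices to analyze one orientation for both signs. Consider starting points $x_1=(X,Y,Z)$ with

$$|Y|=|X|^{\alpha},\quad \tfrac98\le\alpha\le\tfrac32,\qquad Z=\delta|X||Y|^{1/2}.\tag{A.4}$$

Then $X^2=o(Y)$, $Z=o(Y)$ and $Y=o(X)$. Let $t_1$ range between $t/2$ and $3t/2$, and take $t_2=|t|\operatorname{sign}Y$.

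Put $D=\operatorname{diag}(X,Y,Z)$. For bounded $\zeta$,

$$g(D\zeta)=D(A\zeta+o(1)),\qquad C(D\zeta)=X^2Y(\zeta_1^2\zeta_2+o(1)).$$

Hence $\mu_1=\nu+o(1)$ and $u=D((1,\nu,\nu^2)+o(1))$. From $r_2=(g_2-t_1g_1)/(1-t_1)$ we get

$$r_2=D\big((0,\ 1-\nu,\ \nu(1-\nu^2))+o(1)\big).$$

Since $r_2^Tg_1=0$, the first component of $r_2$ is in fact $O(Y^2/|X|)$, and $\chi=O(Y^2/X^2)$. By Lemma 1(iv), $d_2$ is then asymptotically parallel to the $\xi_2$-axis, and $(1-t_1)\mu_2\to1$. Thus

$$v=D\big((0,\ 1-\nu,\ \nu(1-\nu^2))+o(1)\big),\qquad z=D\big((0,\ 0,\ (1-\nu)(1-\nu^2))+o(1)\big),$$

$$(c_0,c_1,c_2,c_3)=X^2Y\big[(3\nu,\ 1-\nu,\ 0,\ 0)+o(1)\big].$$

Let $G=Dg(z)/(X^2Y)$. Its third component is $O(\delta^2)$. Solving (3.3) for the other two gives

$$G_2=t_1+\epsilon,\qquad G_1=(1+\nu)t_1+1-\nu+\epsilon=(1+\nu)(t_1-t)+\epsilon .$$

The first two components of $g(z)$ are $(1/\nu+2z_2)z_1$ and $z_2+z_1^2+z_3^2$. Hence

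$$z_1=XY\big(\nu(1+\nu)(t_1-t)+\epsilon\big),\qquad z_2=X^2(t_1+\epsilon).$$

Now $\delta|z_3||z_2|^{1/2}=O(X^2|Y|^{1/2})=o(XY)$. By the intermediate value theorem we can choose $t_1$ so that $z_1=\delta|z_3||z_2|^{1/2}$.

Since $t_1(\nu-1)>0$, equations (3.4) and (3.5) give

$$g_3^Td_3=X^2Y\big[t_2\,t_1(\nu-1)(1-t_1)/\nu+\epsilon\big]>0 .$$

The cycle ends, and $z$ is its best point because $\|z\|=o(Y)$ while $\|v\|\asymp|Y|$.

After exchanging $\xi_1$ and $\xi_3$, the new starting point is $(X_+,Y_+,Z_+)=(z_3,z_2,z_1)$. It satisfies the last condition in (A.4), and

$$\frac{\log|X_+|}{\log|X|}=1+\frac{\alpha}{2}+o(1),\qquad \alpha_+=\frac4{2+\alpha}+o(1).$$

The map $\alpha\mapsto4/(2+\alpha)$ is a contraction of $[\frac98,\frac32]$ into its interior, with fixed point $\sqrt5-1$. So the construction repeats indefinitely, and $1+\alpha/2\to(1+\sqrt5)/2$. □

N.B. In the last two examples, a search along $-d_3$ would give a worse corrected point. Lemma 1(iii), with $q_1^Td_3=0$ and $q_2^Td_3=\gamma_1w_{21}=O(h^2\rho_2)$, gives $\rho_3=O(\|z\|)$. Hence $\|\hat x_4-z\|\asymp g_3^Td_3/\rho_3$, which is at least a constant times $\delta^{-2}\|z\|$. In particular, the golden ratio for $n=3$ does not depend on the downhill test.
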